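# Online Linear Programs with One Negative Coefficient per Row

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs over $[0,1]^n$ that are revealed in stages. In each stage the algorithm sees a new program, moves to a fractional solution, and pays the objective value plus the weighted $\ell_1$ distance moved. We give a deterministic algorithm that satisfies *exactly* every row $\sum_v c_vx_v\ge b$ with at most one negative coefficient, while staying within a factor $1+\varepsilon$ of a point that satisfies all rows. Against the best sequence of 0/1 solutions, its competitive ratio is polynomial in $1/\varepsilon$ and polylogarithmic in the total weight and the number of stages, which is given in advance. The ratio does not depend on the coefficients. If only covering rows and rows $x_v\le\sum_{u\in A}x_u$ must hold exactly, the same ratio holds against fractional solutions. The sign condition is sharp: exact rows with two negative coefficients force a polynomial ratio.

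**Keywords and phrases** Online Algorithms, Covering and Packing, Convex Body Chasing

## 1 Introduction

The online covering LP [12] underlies a large part of the theory of online algorithms. Natural relaxations, however, often contain rows with a negative coefficient, such as the requirement that a facility be open before it is used. Bhawalkar, Gollapudi and Panigrahi [5] met such nested rows in online set cover with set requests and designed an algorithm for their particular LP. They closed by asking for a general framework for programs that arrive in stages, each stage being an entire offline packing/covering LP. Bansal et al. [3] likewise identify going beyond packing and covering rows as an important goal. In this paper, we give a framework in which each stage is an arbitrary LP over the unit cube, and we determine how many negative coefficients a row can have if it must hold exactly.

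The problem, which we call Staged-LP, is as follows. There are $n$ variables $x_v\in[0,1]$ with weights $w_v\ge1$. We write $W=\sum_vw_v$ and $\|x\|_1=\sum_vw_v|x_v|$. The weights, a starting point $x^0\in\{0,1\}^n$ and the number of stages $k$ are given offline. Stage $t$ reveals an affine objective $f_t$ that is nonnegative on the cube, together with a set of rows
$$\sum_v c_vx_v\ge b$$
with real coefficients. Each row is marked *hard* or *soft*. Rows apply only to their own stage, though they may be repeated later.

The algorithm must choose a point $x^t$ that satisfies the hard rows, and it pays $f_t(x^t)+\|x^t-x^{t-1}\|_1$. We call $x^t$ *$\varepsilon$-feasible* if some $m\in[0,1]^n$ satisfies all rows of the stage, hard and soft, and
$$m_v\le x^t_v\le m_v+\varepsilon\min(m_v,1-m_v)\qquad\text{for all }v.$$
In particular, an $\varepsilon$-feasible point violates a packing row by a factor of at most $1+\varepsilon$. Variables must be allowed to decrease in this generality, since the row $x_1+x_2\ge1$ may be followed by either $x_1\le0$ or $x_2\le0$.

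A row with no negative coefficient is a *covering row*. Allowing one negative coefficient gives the following examples.

- **Dependencies.** A *dependency row* $x_v\le\sum_{u\in A}x_u$, where $v\notin A$, says that service $v$ needs one of the services in $A$. These rows describe AND/OR dependency graphs of any depth, possibly with cycles. The graph may change in every stage.
- **Conditional demands.** A row $c\,x_v+b\le\sum_{u\neq v}c_ux_u$ with $c,c_u\ge0$ says that supply must meet a base demand $b$, and a further demand $c$ if $v$ is running.
- **Capacitated facilities.** In the LP of [5], the coverage rows and the rows linking assignments to open facilities can be marked hard. The budget and capacity rows can be marked soft, and then hold up to a factor $1+\varepsilon$. Requests may now depart, and the capacities and resources of facilities may change.

A *benchmark* is a sequence $X^0=x^0,X^1,\dots,X^k$ in $[0,1]^n$ such that $X^t$ satisfies all rows of stage $t$. Our main result is the following.

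▶ **Theorem 1.** *Let $\varepsilon\in(0,1)$. There is a deterministic online algorithm for the instances of* Staged-LP *in which every hard row has at most one negative coefficient, with the following guarantee. If $X$ is any benchmark with values in $\{0,1\}^n$, then every $x^t$ satisfies the hard rows exactly and is $\varepsilon$-feasible, and*
$$\sum_t\Big(f_t(x^t)+\|x^t-x^{t-1}\|_1\Big)\le(1+\varepsilon)\sum_tf_t(X^t)+\alpha\sum_t\|X^t-X^{t-1}\|_1+1,$$
*where $\alpha=O\big((\log(Wk)+1/\varepsilon)^{C}\big)$ for an absolute constant $C$. If every hard row is a covering row or a dependency row, the same holds for every fractional benchmark.*

Replacing $x$ by $1-x$ gives the corresponding theorem for hard rows with at most one *positive* coefficient. For the LP of [5], that version respects the budget, linking and capacity rows exactly, and covers every requested resource to extent $1-\varepsilon$.

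The sign condition has a geometric form that goes back to Cottle and Veinott [15]. It gives the next corollary.

▶ **Corollary 2.** *Suppose that each stage requires $x^t$ to lie in a compact convex subset of $[0,1]^n$ that is closed under coordinatewise maximum. Then the cost bound of Theorem 1 can be achieved against all 0/1 benchmarks, with every $x^t$ inside its set.*

A second negative coefficient changes the answer.

▶ **Theorem 3.** *For infinitely many $n$, there is a distribution over instances with unit weights, zero objectives and at most $n$ stages that has the following properties. Every row is hard, and is a covering row, a dependency row, or a row $x_u+x_{u'}\le x_v$. There is always a 0/1 benchmark of cost $O(n)$. Every online algorithm, even a randomized one, has expected cost $\Omega(n^{7/6}/\log n)$.*

The closest earlier work is the positive body chasing algorithm of Bhattacharya, Buchbinder, Levin and Saranurak [4]. It handles time-varying covering and packing rows with ratio $O(\varepsilon^{-1}\log(n/\varepsilon))$, violating the packing rows by a factor $1+\varepsilon$. Its rows cannot mix signs. Where it applies, its ratio is better than ours and does not depend on $k$ or on the weights. Buchbinder, Chen and Naor [10] obtain a logarithmic ratio for time-varying covering rows with service costs, in a framework that also admits precedence rows $x_u\le x_v$. Fixed packing rows with online covering rows are treated in [2, 9], and [9] applies this to the problem of [5].

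For general convex sets, ratio $O(n)$ is achievable [1, 17] and is optimal in every norm [14]. We know of no earlier subpolynomial bound for the rows of Theorem 1, even for arbitrary time-varying dependency rows. Covering rows alone already force a ratio of $\Omega(\log n)$ [12].

**Our Techniques.** The usual algorithms project onto each new constraint using an entropic regularizer [4, 10, 11]. For exact rows of mixed sign, their analysis meets an obstacle. Repairing a small violation $\eta$ costs about $\eta$, but it may lower the potential by only about $\eta^2$. We therefore need a solution that can stay still under small fluctuations and yet remain exactly feasible. We obtain it in two steps.

First, we lift the LP in the manner of Lovász and Schrijver [16]. The lifted solution is a metric $d$ on the variables, which encodes a feasible point $m$. We construct a function $\Theta(z,d)$ that is jointly convex in $d$ and an auxiliary vector $z\in[-1,1]^V$, where $V$ is the set of variables together with two constants. Its gradient in $z$ is $m$ plus a correction that, up to a negligible term, is Lipschitz with respect to $d$. We run Bregman projections on $(z,d)$ and read off this gradient. Because $z$ is confined to a box, the potential pays for the $\ell_1$ movement of the gradient to first order. Like the regularizer of [7], $\Theta$ has a term for every distance scale. Here, however, the metric is itself a variable.

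Second, we apply a slightly concave function to every coordinate, as is done for distortion risk measures [18]. We show that this creates enough slack in every row with one negative coefficient to absorb any small Lipschitz correction.

**Roadmap.** Section 2 describes the algorithm. Section 3 analyzes the online updates, and Section 4 analyzes the extraction step and proves Theorem 1 and Corollary 2. Theorem 3 is proved in Appendix A.

## 2 Description of the Algorithm

The algorithm has an offline pre-processing phase. Then, in each stage, it updates a lifted solution and extracts $x^t$ from it.

**The Offline Pre-processing Phase.** We add two constants $\bot$ and $\top$, standing for 0 and 1, each of weight $W$. Let $V=[n]\cup\{\bot,\top\}$, which has total weight $N=3W$. We set
$$L=\big\lceil\max\{100,\,2/\varepsilon,\,\ln(100Wk)\}\big\rceil,\qquad \delta=L^{-2},\qquad\beta=L^{-5},$$
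and we use the scales $\rho_j=L^{-4(j-1)}$ for $1\le j\le L+1$. Note that $N\le e^L$ and $\rho_{L+1}\le e^{-L}$.

For functions on $V$, let $\langle g,h\rangle=\sum_vw_vg_vh_v$, $\|h\|_2^2=\langle h,h\rangle$ and $\|h\|_1=\sum_vw_v|h_v|$. Adjoints are taken in this inner product. Sums over $u,v$ range over all ordered pairs in $V$, including $u=v$. We write $Y\lesssim Z$ if $Y\le CL^CZ$ for an absolute constant $C$.

**The Lifted LP.** Let $\mathcal D$ be the polytope of pseudometrics $d$ on $V$ with $d_{\bot v}+d_{v\top}=1$ for all $v\in V$. For $d\in\mathcal D$, define
$$m_v=d_{\bot v},\qquad p_{uv}=\tfrac12(m_u+m_v-d_{uv}).$$
The triangle inequality gives $|m_u-m_v|\le d_{uv}\le1$. It also shows that the four numbers
$$p_{uv},\qquad m_u-p_{uv},\qquad m_v-p_{uv},\qquad 1-m_u-m_v+p_{uv}$$
are nonnegative. They are therefore the joint distribution of two bits with means $m_u$ and $m_v$ that differ with probability $d_{uv}$.

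Let $K_t$ be the set of $d\in\mathcal D$ that satisfy the constraints in Figure 1.

$$\begin{aligned}
\textstyle\sum_uc_um_u&\ge b&&\text{for every row of stage }t&&(1)\\
\textstyle\sum_uc_up_{uv}&\ge b\,m_v&&\text{for every hard row of stage $t$ and $v$ with }c_v<0&&(2)\\
\textstyle\sum_uc_u(m_u-p_{uv})&\ge b\,(1-m_v)&&\text{for every hard row of stage $t$ and $v$ with }c_v<0&&(3)
\end{aligned}$$

**Figure 1** The lifted LP of stage $t$.

**Definition of the Regularizer.** We first define an averaging operator for each scale, by matrix scaling with soft marginals (cf. [13]). For $j\le L$, let $\sigma=\sigma^j(d)\in\mathbb R^V$ minimize
$$G_j(\sigma,d)=\frac12\sum_{u,v}w_uw_v\,e^{\sigma_u+\sigma_v-d_{uv}/\rho_j}+L\sum_uw_u\,e^{-\sigma_u/L}.$$
As a function of $\sigma$, this is coercive and has a positive definite Hessian. So the minimizer is unique, and it is a smooth function of $d$ on the space of all symmetric real matrices with zero diagonal. At the minimizer, put
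$$P_j(u,v)=w_uw_v\,e^{\sigma_u+\sigma_v-d_{uv}/\rho_j},\qquad\nu_j(u)=w_u\,e^{-\sigma_u/L},\qquad T_j(u,v)=\frac{P_j(u,v)}{\nu_j(u)}.$$
The optimality condition is
$$\sum_vP_j(u,v)=\nu_j(u).\tag{4}$$
Thus $P_j$ is symmetric and $T_j$ is a stochastic matrix. Let $\Psi_j(u)=\big(\sqrt{T_j(u,a)}\big)_{a\in V}$, which is a Euclidean unit vector.

Let $T_{L+1}$ be the identity. For a function $h$ on $V$ with values in $\mathbb R$ or in a Euclidean space, let $E_j(h)=\sum_{u,v}P_j(u,v)|h_u-h_v|^2$. Define
$$\Gamma=\sum_{j=1}^{L+1}\rho_jT_jT_j^*,\qquad \mathcal E(h)=\|h\|_2^2+\sum_{j=1}^L\frac{E_j(h)}{\rho_j}.$$
With $R_j(d)=\rho_jG_j(\sigma^j(d),d)$, let
$$R(d)=\sum_{j=1}^LR_j(d)+\frac1N\sum_{u,v}d_{uv}^2,\qquad H(d)=\mathcal E(m)+\sum_{1\le i<j\le L}\frac{\rho_i^2}{\rho_j}E_j(\Psi_i).$$
The regularizer is
$$\Theta(z,d)=\langle z,m\rangle+\frac\beta2\langle z,\Gamma z\rangle+A_1H(d)+A_2R(d),$$
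where $A_1,A_2\lesssim1$ are positive numbers fixed in Lemma 9. The vector $z$ ranges over $\mathcal Z=[-1,1]^V$. For $\pi,\pi'\in\mathcal Z\times\mathcal D$, the Bregman divergence is
$$B(\pi,\pi')=\Theta(\pi)-\Theta(\pi')-\nabla\Theta(\pi')\cdot(\pi-\pi').$$

**Online Updates and Extraction.** For $X\in[0,1]^n$, put $X_\bot=0$ and $X_\top=1$, and let $d^X_{uv}=|X_u-X_v|$. Then $d^X\in\mathcal D$. The initial state is $\pi^0=(0,d^{x^0})$.

Let $\varphi:[0,1]\to[0,1]$ be the increasing concave function with
$$\varphi(0)=0,\qquad\varphi(1)=1,\qquad\varphi'(y)=\kappa\Big(\frac{1-y}{y}\Big)^{\delta},$$
where $\kappa$ is the normalizing constant. Let $\lambda=(1+\varepsilon)/8$. A stage is served by Algorithm 1. Its first step is a smooth convex program in $O(n^2)$ variables, which we take to be solved exactly.

**Algorithm 1** A Single Stage

---

*Update:*

- Let $\pi^t=(z^t,d^t)$ minimize $\lambda f_t(m)+B\big((z,d),\pi^{t-1}\big)$ over $(z,d)\in\mathcal Z\times K_t$.

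*Extraction* (all quantities are evaluated at $\pi^t$):

- Let $\bar x=m+\beta\sum_{j=1}^L\rho_jT_jT_j^*z$.
- For every $v\in V$, let $y_v=(\bar x_v-\bar x_\bot)/(\bar x_\top-\bar x_\bot)$.
- For every $v\in[n]$, output $x^t_v=\min\{\varphi(y_v),\ m_v+\varepsilon\min(m_v,1-m_v)\}$.

---

## 3 Analysis of the Online Updates

We show that $\Theta$ is convex and that it changes slowly when the benchmark moves. These two facts bound the movement of its gradient. Throughout, $(z,d)\in\mathcal Z\times\mathcal D$, and we omit the index $j$ when only one scale is involved.

**Properties of the Averaging Operators.** The first lemma says that $T_j$ averages over distances up to about $L\rho_j$, and that its rows vary slowly.

▶ **Lemma 4.** *For all $j\le L$ and $u,v,a\in V$:*

*(a) $w_u\le\nu_j(u)\le e\,w_u$ and $w_uT_j(u,v)\le P_j(u,v)\le w_uw_ve^{-d_{uv}/\rho_j}$. Also $|(T_j^*z)_u|\le e$.*

*(b) $|\ln T_j(u,a)-\ln T_j(v,a)|\le2d_{uv}/\rho_j$. Consequently,*
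$$\sum_a|T_j(u,a)-T_j(v,a)|\le\frac{4d_{uv}}{\rho_j},\qquad|\Psi_j(u)-\Psi_j(v)|^2\le\frac{2d_{uv}^2}{\rho_j^2}.$$

*(c) $\sum_vP_j(u,v)\,(1+d_{uv}^2/\rho_j^2)\lesssim w_u$.*

*(d) For $i<j$, $\ \sum_vP_j(u,v)\,(e^{2d_{uv}/\rho_i}-1)^2\le w_u\,(5L\rho_j/\rho_i)^2$.*

**Proof.** (a) The term $v=u$ in (4) gives $w_ue^{2\sigma_u}\le e^{-\sigma_u/L}$, so $\sigma_u\le0$ for all $u$. Then (4) gives $e^{-\sigma_u/L}\le Ne^{\sigma_u}$, so $\sigma_u\ge-L$. The bounds on $\nu$, $T$ and $P$ follow. Moreover,
$$|(T^*z)_u|\le\frac1{w_u}\sum_vw_vT(v,u)\le\frac{\nu(u)}{w_u}\le e.$$

(b) The row $T(u,\cdot)$ is proportional to $w_ae^{\sigma_a-d_{ua}/\rho}$. Replacing $u$ by $v$ changes each of these numbers, and hence their sum, by a factor of at most $e^{d_{uv}/\rho}$. For the two consequences, use $|r-s|\le|\ln r-\ln s|\max(r,s)$ for $r,s>0$.

(c, d) Draw $v$ from $T_j(u,\cdot)$. By (a), for $s\ge0$ the probability that $d_{uv}/\rho_j\ge L+s$ is at most $Ne^{-L-s}\le e^{-s}$. So $d_{uv}/\rho_j$ is stochastically dominated by $U=L+U'$, where $U'$ is a standard exponential variable. This proves (c). For (d), put $\theta=2\rho_j/\rho_i\le2L^{-4}$. Then
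$$\mathbb E(e^{\theta U}-1)^2\le\theta^2\,\mathbb E[U^2e^{2\theta U}]\le2\theta^2L^2.$$
Multiply by $\nu_j(u)\le e\,w_u$ and use $8e\le25$. ◀

The next lemma shows that $\Gamma$ supplies enough curvature in $z$. It is a stable decomposition estimate of the kind used for multilevel preconditioners [6].

▶ **Lemma 5.** *For all $\zeta,h\in\mathbb R^V$, we have $\langle\zeta,h\rangle^2\lesssim\langle\zeta,\Gamma\zeta\rangle\,\mathcal E(h)$.*

**Proof.** Let $i<j\le L$ and $g\in\mathbb R^V$. Since $T_i$ is stochastic,
$$(T_ig)_v-(T_ig)_u=\sum_a\big(T_i(v,a)-T_i(u,a)\big)(g_a-g_u).$$
By Lemma 4(b) and Jensen's inequality, the square of this is at most $(e^{2d_{uv}/\rho_i}-1)^2\sum_aT_i(u,a)(g_a-g_u)^2$. Summing with weights $P_j(u,v)$ and using Lemma 4(a, d) gives
$$E_j(T_ig)\le(5L\rho_j/\rho_i)^2E_i(g).\tag{5}$$

Define $h_1=h$ and $h_{j+1}=h_j-T_jh_j$ for $j\le L$. Then $h_j=h-\sum_{i<j}T_ih_i$, and so $h=\sum_{j=1}^{L+1}T_jh_j$. Let $\tau_j=(E_j(h_j)/\rho_j)^{1/2}$. By the triangle inequality and (5),
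$$\tau_j\le\big(E_j(h)/\rho_j\big)^{1/2}+\sum_{i<j}5L^{1-2(j-i)}\tau_i .$$
Since $\sum_{s\ge1}5L^{1-2s}\le1/2$, Young's convolution inequality gives $\sum_j\tau_j^2\le4\mathcal E(h)$.

By Jensen's inequality, $\|h_{j+1}\|_2^2\le E_j(h_j)=L^4\rho_{j+1}\tau_j^2$. Together with $\rho_1=1$, this gives $\sum_{j=1}^{L+1}\|h_j\|_2^2/\rho_j\lesssim\mathcal E(h)$. Finally,
$$\langle\zeta,h\rangle^2=\Big(\sum_j\langle T_j^*\zeta,h_j\rangle\Big)^2\le\Big(\sum_j\rho_j\|T_j^*\zeta\|_2^2\Big)\Big(\sum_j\frac{\|h_j\|_2^2}{\rho_j}\Big),$$
and the first factor equals $\langle\zeta,\Gamma\zeta\rangle$. ◀

**Convexity of the Regularizer.** Fix a direction $(\dot z,\dot d)$. Dots denote derivatives at $(z,d)$ along the straight line in this direction. In particular, $\ddot m=0$. With $\sigma=\sigma^j(d)$, let
$$q_j(u,v)=\dot\sigma_u^2+\dot\sigma_v^2+|\ddot\sigma_u|+|\ddot\sigma_v|+(\dot d_{uv}/\rho_j)^2 .$$
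Let $F$ be any of $P_j(u,v)$, $T_j(u,v)$ and $\sqrt{T_j(u,v)}$. Then $\ln F$ is an affine function of $\sigma_u$, $\sigma_v$ and $d_{uv}/\rho_j$, with coefficients of absolute value at most 2. Hence
$$(\dot F/F)^2+|\ddot F/F|=O(q_j(u,v)).\tag{6}$$

We will bound every negative term of $\ddot\Theta$ by the two quantities
$$S=\sum_{j=1}^L\rho_j\sum_{u,v}P_j(u,v)\,q_j(u,v)\Big(1+\frac{d_{uv}^2}{\rho_j^2}\Big),\qquad Q=\mathcal E(\dot m)+\sum_{i<j\le L}\frac{\rho_i^2}{\rho_j}E_j(\dot\Psi_i).$$
The next two lemmas show that $R$ pays for $S$ and that $H$ pays for $Q$.

▶ **Lemma 6.** $S\lesssim\ddot R$.

**Proof.** Fix $j$, and let $\ell_{uv}=\dot\sigma_u+\dot\sigma_v-\dot d_{uv}/\rho$. In the second derivative of $R_j$, the terms containing $\ddot\sigma$ cancel by (4). Therefore
$$\ddot R_j=\rho\Big(\frac12\sum_{u,v}P(u,v)\,\ell_{uv}^2+\frac1L\sum_u\nu(u)\,\dot\sigma_u^2\Big).$$
Since $(\dot d_{uv}/\rho)^2\le3(\ell_{uv}^2+\dot\sigma_u^2+\dot\sigma_v^2)$, both $\rho\sum_u\nu(u)\dot\sigma_u^2$ and $\rho\sum_{u,v}P(u,v)(\dot d_{uv}/\rho)^2$ are $\lesssim\ddot R_j$.

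Differentiating (4) twice gives
$$\Big(1+\frac1L\Big)\nu(u)\,\ddot\sigma_u=-\sum_vP(u,v)\,\ddot\sigma_v-\sum_vP(u,v)\,\ell_{uv}^2+\frac{\nu(u)\,\dot\sigma_u^2}{L^2}.$$
Take absolute values and sum over $u$. By symmetry of $P$, the first term on the right contributes at most $\sum_v\nu(v)|\ddot\sigma_v|$, which we subtract from both sides. This yields $\rho\sum_u\nu(u)|\ddot\sigma_u|\lesssim\ddot R_j$.

By Lemma 4(c), these bounds account for all of the $j$th term of $S$ except
$$\sum_{u,v}P(u,v)\,\dot d_{uv}^2\,d_{uv}^2/\rho^3.$$
Here the pairs with $d_{uv}\le L^2\rho$ contribute at most $L^4\rho\sum_{u,v}P(u,v)(\dot d_{uv}/\rho)^2\lesssim\ddot R_j$. For every other pair, Lemma 4(a) and $L\ge100$ give
$$P(u,v)\,d_{uv}^2/\rho^3\le N^2e^{-L^2}L^{12L}\le1/N.$$
So these pairs contribute at most the second derivative of $\frac1N\sum_{u,v}d_{uv}^2$. Summing over the $L$ scales proves the lemma. ◀

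▶ **Lemma 7.** $Q-\ddot H\lesssim S$.

**Proof.** Let $P=P_j(u,v)$, and let $\Delta$ be a smooth scalar or vector function of $d$. Then
$$\begin{aligned}
\big(P|\Delta|^2\big)^{\cdot\cdot}&=\ddot P|\Delta|^2+4\dot P\,\Delta\cdot\dot\Delta+2P|\dot\Delta|^2+2P\,\Delta\cdot\ddot\Delta\\
&\ge P|\dot\Delta|^2-O\big(P\,q_j(u,v)\,|\Delta|^2\big)-2P\,|\Delta\cdot\ddot\Delta|.
\end{aligned}\tag{7}$$
The inequality uses (6) and $4|\dot P\,\Delta\cdot\dot\Delta|\le P|\dot\Delta|^2+4|\Delta|^2\dot P^2/P$.

Apart from the convex quadratic $\|m\|_2^2$, the function $H$ is a sum of terms $P|\Delta|^2/\rho_j$. In each of them, $\Delta$ is $m_u-m_v$, or $\rho_i(\Psi_i(u)-\Psi_i(v))$ with $i<j$. The first terms on the right of (7), divided by $\rho_j$, add up to $Q-\|\dot m\|_2^2$. In both cases $|\Delta|^2\le2d_{uv}^2$, so the second terms contribute $\lesssim S$.

The third term vanishes for $m$. For $\Psi_i$, Lemma 4(b) and (6) give
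$$\big|(\Psi_i(u)-\Psi_i(v))\cdot\ddot\Psi_i(u)\big|=O\Big((e^{2d_{uv}/\rho_i}-1)\sum_aT_i(u,a)\,q_i(u,a)\Big),\tag{8}$$
and the same holds with $u$ and $v$ exchanged. By Lemma 4(a, d) and the Cauchy–Schwarz inequality,
$$\sum_vP_j(u,v)\,(e^{2d_{uv}/\rho_i}-1)\lesssim w_u\,\rho_j/\rho_i.\tag{9}$$
Hence, for fixed $i<j$, the third terms contribute $\lesssim\rho_i\sum_{u,a}P_i(u,a)\,q_i(u,a)\le S$. ◀

A change in $d$ also changes the operators inside $\Gamma$. The next lemma controls this effect, and it is the reason for including the $\Psi_i$ in $H$.

▶ **Lemma 8.** *If $i\le L$ and $|\omega_a|\le e$ for all $a$, then $\mathcal E(\rho_i\dot T_i\omega)\lesssim Q+S$.*

**Proof.** Let $h=\rho_i\dot T_i\omega$. By (6),
$$\rho_i\sum_uw_u|\dot\Psi_i(u)|^2=O(S).\tag{10}$$
The row $\dot T_i(u,\cdot)$ is twice the coordinatewise product of the unit vector $\Psi_i(u)$ with $\dot\Psi_i(u)$. So $|h_u|\le2e\rho_i|\dot\Psi_i(u)|$, and $\|h\|_2^2=O(\rho_iS)$. Since $E_j(h)\le4e\|h\|_2^2$, we get $E_j(h)/\rho_j=O(S)$ for $j\le i$.

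For $j>i$, use
$$|h_u-h_v|\le2e\rho_i\Big(|\dot\Psi_i(u)-\dot\Psi_i(v)|+|\Psi_i(u)-\Psi_i(v)|\,|\dot\Psi_i(u)|\Big).$$
With Lemma 4(b, c) and (10), this gives
$$\frac{E_j(h)}{\rho_j}\lesssim\frac{\rho_i^2}{\rho_j}E_j(\dot\Psi_i)+\rho_j\sum_uw_u|\dot\Psi_i(u)|^2\lesssim Q+S.\qquad◀$$

▶ **Lemma 9.** *There are $A_1,A_2\lesssim1$, depending only on $L$, such that $\Theta$ is convex on $\mathcal Z\times\mathcal D$.*

**Proof.** Let $\omega_j=T_j^*z$. Let $\Theta_0=\langle z,m\rangle+\frac\beta2\sum_j\rho_j\|\omega_j\|_2^2$ be the sum of the first two terms of $\Theta$. Then
$$\ddot\Theta_0=2\langle\dot z,\dot m\rangle+\beta\sum_{j=1}^{L+1}\rho_j\Big(\|T_j^*\dot z+\dot T_j^*z\|_2^2+2\langle\dot z,\dot T_j\omega_j\rangle+\langle z,\ddot T_j\omega_j\rangle\Big).$$
The operator $T_{L+1}$ is constant. Put $\xi=\dot m+\beta\sum_{j\le L}\rho_j\dot T_j\omega_j$. Using $\|g+h\|_2^2\ge\frac12\|g\|_2^2-\|h\|_2^2$, we obtain
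$$\ddot\Theta_0\ge\frac\beta2\langle\dot z,\Gamma\dot z\rangle+2\langle\dot z,\xi\rangle-\beta\sum_{j\le L}\rho_j\Big(\|\dot T_j^*z\|_2^2+|\langle z,\ddot T_j\omega_j\rangle|\Big).$$

The last sum is $O(S)$. Indeed, by (6), Lemma 4(a) and the Cauchy–Schwarz inequality,
$$\|\dot T_j^*z\|_2^2=O\Big(\sum_v\frac1{w_v}\Big(\sum_uP_j(u,v)\sqrt{q_j(u,v)}\Big)^2\Big)=O\Big(\sum_{u,v}P_j(u,v)\,q_j(u,v)\Big).$$
The same bound holds for $|\langle z,\ddot T_j\omega_j\rangle|$, because the entries of $z$ and $\omega_j$ are at most $e$ in absolute value.

Since $\sqrt{\mathcal E}$ is a norm, Lemma 8 gives $\mathcal E(\xi)\lesssim Q+S$. By Lemma 5, the AM–GM inequality and $1/\beta=L^5$,
$$2|\langle\dot z,\xi\rangle|-\frac\beta2\langle\dot z,\Gamma\dot z\rangle\lesssim\mathcal E(\xi)\lesssim Q+S.$$
So we can fix $A_1\lesssim1$ such that $\ddot\Theta_0\ge-A_1(Q+S)$ at every point and in every direction. By Lemmas 7 and 6,
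$$-\big(\ddot\Theta_0+A_1\ddot H\big)\le A_1\big(Q-\ddot H+S\big)\lesssim S\lesssim\ddot R.$$
A suitable $A_2\lesssim1$ now gives $\ddot\Theta\ge0$. ◀

**Increase in Potential when the Benchmark Moves.** If each coordinate $v$ of $X$ moves by $\mu_v$, then $d^X_{uv}$ changes by at most $\mu_u+\mu_v$. The next lemma bounds the derivative of $\Theta$ in all such directions.

▶ **Lemma 10.** *Let $\mu\in\mathbb R_{\ge0}^V$ with $\mu_\bot=0$. If $\dot z=0$ and $|\dot d_{uv}|\le\mu_u+\mu_v$ for all $u,v$, then $|\dot\Theta|\lesssim\|\mu\|_1$.*

**Proof.** Note that $|\dot m_v|\le\mu_v$. Differentiating (4) once gives
$$\Big(1+\frac1L\Big)\nu(u)\,\dot\sigma_u=\sum_vP(u,v)\Big(\frac{\dot d_{uv}}\rho-\dot\sigma_v\Big).$$
Summing absolute values as in Lemma 6, we get $\rho\|\dot\sigma\|_1\lesssim\|\mu\|_1$. Let
$$q'_j(u,v)=|\dot\sigma_u|+|\dot\sigma_v|+(\mu_u+\mu_v)/\rho_j.$$
The functions $F$ in (6) satisfy $|\dot F/F|\le2q'_j(u,v)$. Moreover, by Lemma 4(c),
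$$\rho_j\sum_{u,v}P_j(u,v)\,q'_j(u,v)\,\big(1+d_{uv}^2/\rho_j^2\big)\lesssim\|\mu\|_1.\tag{11}$$
We now go through the terms of $\dot\Theta$.

- The derivatives of $\langle z,m\rangle$, $\|m\|_2^2$ and $\frac1N\sum_{u,v}d_{uv}^2$ are $O(\|\mu\|_1)$. So is $\dot R_j=-\frac12\sum_{u,v}P_j(u,v)\dot d_{uv}$.
- The derivative of $\frac12\langle z,\Gamma z\rangle$ is $\sum_{j\le L}\rho_j\langle z,\dot T_jT_j^*z\rangle$. It is bounded by (11) and Lemma 4(a).
- The remaining terms of $H$ have the form $P|\Delta|^2/\rho_j$, as in Lemma 7. Their derivatives are $(\dot P|\Delta|^2+2P\,\Delta\cdot\dot\Delta)/\rho_j$. The parts containing $\dot P$ are bounded by (11), since $|\Delta|^2\le2d_{uv}^2$.
- For $\Delta=m_u-m_v$, we have $|\Delta\cdot\dot\Delta|\le d_{uv}(\mu_u+\mu_v)$, and Lemma 4(c) applies.
- For $\Delta=\rho_i(\Psi_i(u)-\Psi_i(v))$, the bound (8) holds with $\dot\Psi_i$ and $q'_i$ in place of $\ddot\Psi_i$ and $q_i$. By (9), the total for fixed $i<j$ is $\lesssim\rho_i\sum_{u,a}P_i(u,a)\,q'_i(u,a)$, and (11) applies.

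Since $A_1,A_2\lesssim1$ and there are $L$ scales, the lemma follows. ◀

**Total Movement of the Gradient.** From now on, $X$ is a benchmark of one of the two kinds allowed in Theorem 1.

▶ **Lemma 11.** *For every $t\ge1$, we have $d^{X^t}\in K_t$. In particular, $K_t$ is nonempty.*

**Proof.** For $d=d^{X^t}$ we have $m=X^t$ and $p_{uv}=\min(m_u,m_v)$. So (1) holds. If $X^t$ is a 0/1 vector, then (2) and (3) are the row multiplied by $m_v$ and by $1-m_v$.

In the fractional case, (2) and (3) arise only from dependency rows. They read
$$\sum_{u\in A}\min(m_u,m_v)\ge m_v\qquad\text{and}\qquad\sum_{u\in A}\max(m_u-m_v,0)\ge0.$$
The first follows from $\sum_{u\in A}m_u\ge m_v$, and the second is trivial. ◀

Let $\tilde x=m+\beta\Gamma z$. This is the gradient of $\Theta$ in $z$ with respect to $\langle\cdot,\cdot\rangle$. A superscript $t$ denotes evaluation at $\pi^t$.

▶ **Lemma 12.** $\displaystyle\sum_t\Big(\|\tilde x^t-\tilde x^{t-1}\|_1+\lambda f_t(m^t)-\lambda f_t(X^t)\Big)\lesssim\sum_t\|X^t-X^{t-1}\|_1$.

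**Proof.** Let $\pi_*^t=(0,d^{X^t})$. First-order optimality in $z$ says that $z^t$ minimizes $\langle\tilde x^t-\tilde x^{t-1},z\rangle$ over the box $\mathcal Z$. Hence
$$\langle\tilde x^t-\tilde x^{t-1},\,0-z^t\rangle=\|\tilde x^t-\tilde x^{t-1}\|_1.$$
First-order optimality in $d$, together with Lemma 11, gives
$$\big(\nabla_d\Theta(\pi^t)-\nabla_d\Theta(\pi^{t-1})\big)\cdot(d^{X^t}-d^t)\ge\lambda f_t(m^t)-\lambda f_t(X^t).$$
The two left-hand sides add up to
$$\big(\nabla\Theta(\pi^t)-\nabla\Theta(\pi^{t-1})\big)\cdot(\pi_*^t-\pi^t)=B(\pi_*^t,\pi^{t-1})-B(\pi_*^t,\pi^t)-B(\pi^t,\pi^{t-1}).$$
By Lemma 9, $B$ is nonnegative. So the $t$th summand is at most $B(\pi_*^t,\pi^{t-1})-B(\pi_*^t,\pi^t)$.

Next,
$$B(\pi_*^t,\pi^{t-1})-B(\pi_*^{t-1},\pi^{t-1})=\Theta(\pi_*^t)-\Theta(\pi_*^{t-1})-\nabla\Theta(\pi^{t-1})\cdot(\pi_*^t-\pi_*^{t-1}).$$
Apply Lemma 10 with $\mu_v=|X_v^t-X_v^{t-1}|$, both at $\pi^{t-1}$ and along the segment from $\pi_*^{t-1}$ to $\pi_*^t$. It shows that this difference is $\lesssim\|X^t-X^{t-1}\|_1$. The lemma follows by summing over $t$, since $B(\pi_*^0,\pi^0)=0$ and $B(\pi_*^k,\pi^k)\ge0$. ◀

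## 4 Analysis of the Extraction Step

Fix a stage, omit the superscript $t$, and let $\gamma=y-m$. We first show that $\gamma$ is Lipschitz with a small constant.

▶ **Lemma 13.** *We have $\bar x_\top-\bar x_\bot\ge1/2$, and $|\gamma_u-\gamma_v|\le\frac\delta8d_{uv}$ for all $u,v\in V$. In particular, $|\gamma_v|\le\frac\delta8\min(m_v,1-m_v)$ and $y_v\in[0,1]$.*

**Proof.** Let $g=\bar x-m$. By Lemma 4(a, b),
$$|g_u-g_v|\le\beta L\cdot4e\,d_{uv}\le L^{-3}d_{uv}.$$
Hence $\theta=g_\top-g_\bot$ satisfies $|\theta|\le L^{-3}$, and $\bar x_\top-\bar x_\bot=1+\theta\ge1/2$. Therefore
$$|\gamma_u-\gamma_v|=\frac{|g_u-g_v-\theta(m_u-m_v)|}{1+\theta}\le3L^{-3}d_{uv}\le\frac\delta8d_{uv}.$$
The last claim follows from $\gamma_\bot=\gamma_\top=0$. ◀

We need some facts about $\varphi$. Its normalizing constant is $\kappa=\sin(\pi\delta)/(\pi\delta)$, which lies in $[1-\delta,1]$. Integrating $\varphi'$ over $[0,y]$ and over $[y,1]$ gives, for $0<y<1$,
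$$\frac{y\,\varphi'(y)}{1-\delta}\le\varphi(y)\le\frac{y^{1-\delta}}{1-\delta},\qquad\frac{\kappa\,(1-y)^{1+\delta}}{1+\delta}\le1-\varphi(y)\le\frac{(1-y)\,\varphi'(y)}{1+\delta}.\tag{12}$$

For $v\in[n]$ with $0<m_v<1$, define the conditional means
$$r^v_u=\frac{p_{uv}}{m_v},\qquad s^v_u=\frac{m_u-p_{uv}}{1-m_v}.$$
They lie in $[0,1]$, and $r_v^v=1$, $s_v^v=0$. The next lemma is the key to exact feasibility. It says that $x$ dominates the mixture of $r^v$ and $s^v$ that agrees with $x$ at $v$.

▶ **Lemma 14.** *For all $u\in[n]$, we have $x_u\ge m_u$. If $0<m_v<1$, then also $x_u\ge x_vr^v_u+(1-x_v)s^v_u$.*

**Proof.** We first prove a claim about $\varphi$. Let $0\le s\le r\le1$ satisfy $m_u=s+(r-s)m_v$, and put $D=s(1-m_u)+(1-r)m_u$. We claim that
$$\text{if }\ (r-s)\,d_{uv}\le D,\quad\text{then}\quad\varphi(y_u)\ge s+(r-s)\,\varphi(y_v).\tag{13}$$

If $m_u=1$, then $\varphi(y_u)=1$ and the claim holds. If $m_u=0$, then $s=0$ and $rm_v=0$, so the right-hand side is 0. Otherwise $0<y_u<1$. We use the tangent to $\varphi$ at $y_u$ to bound $\varphi(y_v)$, and we use (12) at the two endpoints:
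$$\begin{aligned}
&s+(r-s)\varphi(y_v)-\varphi(y_u)\\
&\quad=s\big(1-\varphi(y_u)\big)+(r-s)\big(\varphi(y_v)-\varphi(y_u)\big)-(1-r)\varphi(y_u)\\
&\quad\le\varphi'(y_u)\Big[\frac{s(1-y_u)}{1+\delta}+(r-s)(y_v-y_u)-\frac{(1-r)y_u}{1-\delta}\Big]\\
&\quad\le\varphi'(y_u)\Big[s+(r-s)y_v-y_u-\frac\delta2\big(s(1-y_u)+(1-r)y_u\big)\Big].
\end{aligned}$$
By Lemma 13, $s(1-y_u)+(1-r)y_u\ge D/2$. By the same lemma and the hypothesis of (13),
$$s+(r-s)y_v-y_u=(r-s)(\gamma_v-\gamma_u)-(s+1-r)\gamma_u\le\frac\delta8D+\frac\delta8D.$$
So the last bracket is at most 0, which proves (13).

Taking $r=s=m_u$ in (13) gives $\varphi(y_u)\ge m_u$. Hence $x_u\ge m_u$ for all $u$.

Now let $r=r_u^v$ and $s=s_u^v$, so that $m_u=s+(r-s)m_v$. We must show that $x_u\ge s+(r-s)x_v$. If $r<s$, this follows from $x_v\ge m_v$ and $x_u\ge m_u$. So suppose that $r\ge s$. We have
$$d_{uv}=s(1-m_v)+(1-r)m_v,\qquad(r-s)m_v\le m_u,\qquad(r-s)(1-m_v)\le1-m_u.$$
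Therefore $(r-s)d_{uv}\le D$, and (13) gives
$$\varphi(y_u)\ge s+(r-s)\varphi(y_v)\ge s+(r-s)x_v.$$
The function $\chi(a)=a+\varepsilon\min(a,1-a)$ is concave and fixes 0 and 1. By Jensen's inequality,
$$\chi(m_u)\ge s+(r-s)\chi(m_v)\ge s+(r-s)x_v.$$
Since $x_u=\min\{\varphi(y_u),\chi(m_u)\}$, the lemma follows. ◀

▶ **Corollary 15.** *The point $x$ is $\varepsilon$-feasible and satisfies every hard row.*

**Proof.** We have $m_u\le x_u\le\chi(m_u)\le 1$ for all $u$, and $m$ satisfies all rows by (1). So $x$ is $\varepsilon$-feasible and satisfies every covering row.

Consider a hard row whose only negative coefficient is $c_v$. If $m_v\in\{0,1\}$, then $x_v=m_v$, and the row follows from $x\ge m$. Otherwise, $r^v$ and $s^v$ satisfy the row by (2) and (3). Hence so does $x_vr^v+(1-x_v)s^v$. This point agrees with $x$ at $v$, and by Lemma 14 it is at most $x$ in every other coordinate. All other coefficients are nonnegative, so $x$ satisfies the row. ◀

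It remains to compare the movement of $x$ with that of $\tilde x$.

▶ **Lemma 16.** *For every stage $t$, $\ \|x^t-x^{t-1}\|_1\le8\|\tilde x^t-\tilde x^{t-1}\|_1+1/k$.*

**Proof.** Applied to $\pi^0$, the extraction step returns $x^0$, because $z^0=0$ and $x^0$ is a 0/1 vector. So the first stage needs no separate treatment.

We first show that
$$0\le\varphi(y_v)-x_v\le2e^{-L}.\tag{14}$$
Suppose that $\min(m_v,1-m_v)\ge e^{-L}$. Then $m_v^{-\delta}$ and $(1-m_v)^{-\delta}$ are at most $e^{1/L}$. So (12) and Lemma 13 give
$$\varphi(y_v)\le(1+2/L)\,m_v,\qquad1-\varphi(y_v)\ge(1-2/L)(1-m_v).$$
As $2/L\le\varepsilon$, we get $x_v=\varphi(y_v)$. If instead $m_v<e^{-L}$, then $\varphi(y_v)\le2e^{-L}$ by (12). If $1-m_v<e^{-L}$, then $x_v\ge m_v\ge1-e^{-L}$. This proves (14).

We have $\varphi'\le2$ on $[e^{-L},1]$ and $\varphi(e^{-L})\le2e^{-L}$. Together with (14), this gives
$$|x_v^t-x_v^{t-1}|\le2|y_v^t-y_v^{t-1}|+4e^{-L}.$$
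Let $\eta_v=|\bar x_v^t-\bar x_v^{t-1}|$. The ratio defining $y_v$ lies in $[0,1]$ and has denominator at least $1/2$. Hence
$$|y_v^t-y_v^{t-1}|\le2(\eta_v+2\eta_\bot+\eta_\top).$$
Summing over $v\in[n]$ and using $w_\bot=w_\top=W$, we get
$$\|x^t-x^{t-1}\|_1\le8\|\eta\|_1+4We^{-L}.$$
Finally, $\tilde x-\bar x=\beta\rho_{L+1}z$, so $\|\eta\|_1\le\|\tilde x^t-\tilde x^{t-1}\|_1+6We^{-L}$. The additive terms total $52We^{-L}\le1/k$. ◀

**Proof of Theorem 1.** Feasibility is Corollary 15. An affine function that is nonnegative on the cube is a nonnegative combination of the functions $1$, $x_v$ and $1-x_v$. So $m^t\le x^t\le(1+\varepsilon)m^t$ implies
$$f_t(x^t)\le(1+\varepsilon)f_t(m^t)=8\lambda f_t(m^t).$$
By Lemma 16, the total cost is at most
$$8\sum_t\big(\|\tilde x^t-\tilde x^{t-1}\|_1+\lambda f_t(m^t)\big)+1.$$
Lemma 12 now gives the stated bound with $\alpha\lesssim1$, and $L=O(\log(Wk)+1/\varepsilon)$. ◀

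**Proof of Corollary 2.** Let $K$ be the set of a stage. Take as hard rows all inequalities that are valid for $K$ and have at most one negative coefficient. Nothing above required the set of rows to be finite. It therefore suffices to show that every $x$ satisfying these rows lies in $K$.

Fix $v$. The set $K$ meets both of the orthants
$$\{a:a\le x\}\qquad\text{and}\qquad\{a:a_v\ge x_v,\ a_u\le x_u\text{ for }u\ne v\}.$$
Indeed, a hyperplane strictly separating $K$ from either orthant would be a hard row violated by $x$. A convex combination of a point from each intersection gives a point $a^v\in K$ with $a^v\le x$ and $a^v_v=x_v$. Then $x$ is the coordinatewise maximum of $a^1,\dots,a^n$, so $x\in K$. ◀

## 5 Conclusion and Future Work

For linear programs revealed in stages, rows with one negative coefficient can be kept exactly at polylogarithmic cost against 0/1 benchmarks, and rows with two cannot. Three questions remain. First, we do not know whether Theorem 1 extends to fractional benchmarks for all rows with one negative coefficient. Averaging rows $2x_v\le x_u+x_{u'}$ are a natural first case, since Lemma 11 can fail for them. Second, the number of stages enters our ratio only through the additive error in Lemma 16, and it may be possible to remove this dependence. Third, we have not tried to optimize the exponent $C$, and a wide gap remains to the $\Omega(\log n)$ lower bound.

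## References

1. C. J. Argue, A. Gupta, Z. Tang, and G. Guruganesh. Chasing convex bodies with linear competitive ratio. *J. ACM*, 68(5), 2021.
2. Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi. Online mixed packing and covering. In *SODA*, 2013.
3. N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh. Nested convex bodies are chaseable. In *SODA*, 2018.
4. S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. In *FOCS*, 2023.
5. K. Bhawalkar, S. Gollapudi, and D. Panigrahi. Online set cover with set requests. In *APPROX/RANDOM*, pages 64–79, 2014.
6. J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 55:1–22, 1990.
7. S. Bubeck, M. B. Cohen, Y. T. Lee, J. R. Lee, and A. Mądry. $k$-server via multiscale entropic regularization. In *STOC*, 2018.
8. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.
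9. N. Buchbinder, S. Chen, A. Gupta, V. Nagarajan, and J. Naor. Online packing and covering framework with convex objectives. arXiv:1412.8347, 2014.
10. N. Buchbinder, S. Chen, and J. Naor. Competitive analysis via regularization. In *SODA*, 2014.
11. N. Buchbinder, A. Gupta, M. Molinaro, and J. Naor. $k$-servers with a smile: online algorithms via projections. In *SODA*, 2019.
12. N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 34(2):270–286, 2009.
13. L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 87:2563–2609, 2018.
14. N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
15. R. W. Cottle and A. F. Veinott, Jr. Polyhedral sets having a least element. *Math. Program.*, 3:238–249, 1972.
16. L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1(2):166–190, 1991.
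17. M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.
18. S. Wang. Premium calculation by transforming the layer premium density. *ASTIN Bulletin*, 26(1):71–92, 1996.

## A A lower bound for rows with two negative coefficients

Polynomial lower bounds from linear equations are known for fractional benchmarks [4, 8]. We adapt this idea to 0/1 benchmarks and to rows with at most three variables.

**Proof of Theorem 3.** Let $q$ be large, and let $k=\lfloor q/(16\ln(q+1))\rfloor$. There are $q$ *main* variables, each present in $q^2$ copies. In every stage, rows $x_v\le x_u$ force the copies of each main variable to be equal. There are also $2q^2$ auxiliary variables, so $n=q^3+2q^2$. All variables start at 0.

We first show how to enforce an equation $\sum_{i\in A}x_i=b$ on the main variables, for an integer $0\le b\le|A|$. A *gate* with inputs $x_u,x_v$ uses three auxiliary variables and the equations
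$$x_u=x_{\rm lo}+x_{\rm diff},\qquad x_{\rm hi}=x_v+x_{\rm diff}.$$
Each equation consists of a dependency row and its reverse. Every fractional solution satisfies $x_{\rm lo}+x_{\rm hi}=x_u+x_v$. For 0/1 inputs, there is a 0/1 solution in which $x_{\rm lo}$ and $x_{\rm hi}$ are the minimum and the maximum of the inputs.

Connect at most $q^2/2$ gates into a bubble sort network on the variables in $A$. Fix its top $b$ outputs by rows $x_v\ge1$, and its other outputs by rows $x_v\le0$, which are dependency rows with an empty sum. These rows imply the equation. Conversely, every 0/1 solution of the equation extends to a 0/1 solution of the rows.

Draw $X\in\{0,1\}^q$ uniformly. In stage $t$, draw a uniform subset $A_t\subseteq[q]$ independently, and enforce
$$\sum_{i\in A_t}x_i=\sum_{i\in A_t}X_i.$$
The benchmark sets the main variables to $X$ once and adjusts the auxiliary variables in each stage. Its cost is at most $q^3+2q^2k=O(n)$.

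Now consider an online algorithm and a stage $t\le k$. Condition on its random bits and on $A_1,\dots,A_{t-1}$. Its main vector $x^{t-1}\in[0,1]^q$ then takes at most $(q+1)^k\le e^{q/16}$ values as $X$ varies. For any fixed $x$, each coordinate independently satisfies $|x_i-X_i|\ge1/2$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $q/4$ coordinates do so with probability at most $e^{-q/8}$. A union bound shows that, with probability at least $1/2$, the vector $D=x^{t-1}-X$ satisfies $\sum_iD_i^2\ge q/16$.

The set $A_t$ is independent of $D$. With independent uniform signs $s_i$, symmetry and Khintchine's inequality give
$$\mathbb E_{A_t}\Big|\sum_{i\in A_t}D_i\Big|=\frac12\,\mathbb E\Big|\sum_iD_i+\sum_is_iD_i\Big|\ge\frac12\,\mathbb E\Big|\sum_is_iD_i\Big|=\Omega\Big(\big(\textstyle\sum_iD_i^2\big)^{1/2}\Big).$$
In stage $t$, the algorithm must move at least $q^2|\sum_{i\in A_t}D_i|$. Its expected total cost is therefore $\Omega(kq^{5/2})=\Omega(n^{7/6}/\log n)$. ◀
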